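# THE FASTEST CONSTANT LEARNING RATE FOR DEEP RELU NETWORKS: A PARITY LAW AND A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Depth shrinks the tangent kernel margin γ of a ReLU network with paired Gaussian initialization, and a large learning rate is a natural way to compensate. We ask how many steps gradient descent on the logistic loss needs when its constant learning rate is chosen optimally. For wide networks, the answer depends on the arithmetic of the fraction of positive labels. First, fix any consistently labeled training set, and let $q$ be the denominator of this fraction in lowest terms. At every sufficiently large depth $L$, the optimal fitting time is exactly $q/2$ if $q$ is even, and is $\Theta(L)$ if $q$ is odd. Second, for typical class proportions in three data models, including random labels and noisy 2-XOR, the optimal time is $\Theta(1/\gamma)$. Earlier guarantees are of order at least $1/\gamma^2$. At large learning rates the network predicts a single class until one step fits all the data, and the time of that step has a universal limit law. In the same models, a fixed odd denominator forces $\Omega(1/\gamma^2)$ steps at every learning rate.

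## 1 INTRODUCTION

Gradient descent (GD) with a large constant learning rate $\eta$ first oscillates and then enters a stable phase with very small logistic loss. Wu et al. (2024) proved this for linear and two-layer models. Anonymous (2027) extended it to deep ReLU networks with paired initialization. For $n$ examples with margin γ and $\eta\ge1$, both bound the entry time by $\widetilde{\mathcal O}(\max\{\eta,n\}/\gamma^2)$.

Depth enters this bound through the margin. The pairing removes all but the last hidden layer from the initial tangent kernel, and what remains is within $\mathcal O(1/L)$ of the constant kernel. Hence $\gamma^2\lesssim1/L$ whenever both classes are present. A large learning rate amplifies the small informative part of the kernel, but it also makes the constant part of the output oscillate. This suggests a question:

> *How much of the cost of depth can the best constant learning rate remove, and which property of the data decides it?*

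The deciding property is the distance from the class proportion to fractions with even denominator. Our contributions are as follows.

1. **A parity law.** For any fixed consistently labeled sample and large depth, the optimal fitting time is $q/2$ or $\Theta(L)$, according to the parity of the denominator $q$ (Corollary 1). A sample of size 128 is fitted in at most 64 steps however deep the network is. A sample of size 127 needs order $L$ steps.
2. **A square-root law.** In the homogeneous models of Section 5, all sufficiently large learning rates fit the data in $\Theta(1/\gamma)$ steps for typical class proportions. No learning rate improves this order. We also identify the limit distribution of the fitting time (Theorem 3).
3. **Bounds for arbitrary data.** We give a formula for the trajectory until it first distinguishes between inputs (Theorem 1), and lower bounds that hold for all learning rates at once (Theorem 2).

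Throughout, learning rates range up to an arbitrary cap, and the required width is polynomial in that cap.

**Table 1: Steps needed to fit the data.** Constants depend on the fixed parameters of each model.

| Model (Section 5) | Earlier bound $n/\gamma^2$ | Optimal time, typical proportion | Optimal time, fixed odd denominator |
|---|---|---|---|
| Random labels | $n^2$ | $\Theta(\sqrt n)$ | $\Omega(n)$ |
| Noisy 2-XOR in dimension $d$ | $nd^2$ | $\Theta(d)$ | $\Omega(d^2)$ |
| Uniform finite classes, $L\to\infty$ | $nL$ | $\Theta(\sqrt L)$ | $\Omega(L)$ |

## 2 RELATED WORK

**Large learning rates.** For planar logistic regression with large $\eta$, Crawshaw & Liu (2026) show that the worst-case entry time is $\widetilde\Theta(n/\gamma+1/\gamma^2)$. At fixed margin and sample size or rank, Wen et al. (2026) and Gong & Li (2026) obtain polylogarithmic dependence on $\eta$; see also Musat & Boumal (2026). Zhang et al. (2026) reach $\mathcal O(1/\gamma^2)$ steps with adaptive learning rates. We study given data rather than the worst case, which lets us go below $1/\gamma^2$ and optimize over $\eta$. The closest mechanism is in Tyurin (2025), who identifies the limit $\eta\to\infty$ with the batch perceptron. Theorem 1 uses this saturation idea quantitatively. Meng et al. (2024) study cycles on nonseparable data, and Francazi et al. (2023) study slowdowns caused by class imbalance. To our knowledge, a dependence on the arithmetic of the class proportion has not been noted.

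**Kernels, rotations and denominators.** The kernel recursion is due to Cho & Saul (2009). Its concentration and large-depth behavior are known (Daniely et al., 2016; Hayou et al., 2019). A threshold unit with feedback generates a circle rotation, as in sigma–delta modulation (Gray, 1987) and herding (Welling & Chen, 2010). Chen & Haynes (2023) and Marklof (2024) study the smallest denominator in a random short interval. Our Lemma 6 is Marklof's argument applied to a congruence subgroup.

## 3 PRELIMINARIES AND PROBLEM SETTING

**Notation.** Write $\mathbb H=\mathbb Z+\frac12$ and $\psi(u)=1/(1+e^{-u})$. Denominators are taken in lowest terms.

**Setup.** We use the network of Anonymous (2027), with $L\ge2$ hidden layers of even width $m$:
$$f_W(x)=\mathbf a^\top h^L(x),\qquad h^l(x)=\sqrt{2/m}\,\max\{0,W^lh^{l-1}(x)\},\qquad h^0(x)=x\in\mathbb S^{d-1}.$$
Initial weights are independent standard Gaussians, except that rows $j$ and $j+m/2$ of $W^L(0)$ coincide. The output weights are fixed, with $a_{j+m/2}=-a_j\in\{\pm1\}$. Thus $f_{W(0)}=0$.

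The sample $(x_i,y_i)_{i\le n}$ has $k$ positive labels, where $0<k<n$. Its *class proportion* is $p=k/n$. Put $z_i=(1+y_i)/2$ and
$$\mathcal L_S(W)=\frac1n\sum_i\log\big(1+e^{-y_if_W(x_i)}\big).$$
We track predictions on a finite set $\mathcal X_0$ containing the training inputs. Unless stated otherwise, it contains nothing else.

**Kernel quantities.** For $\langle x,x'\rangle=\cos\theta_0$, define
$$\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad K(x,x')=K_L(\cos\theta_0)=\Big(1-\frac{\theta_{L-1}}\pi\Big)\cos\theta_{L-1}.$$
Let $\varepsilon_L=1-K_L(-1)$. Lemma 1 gives $0\le1-\varepsilon_L\le K\le1$ and $\varepsilon_L\sim3/L$. Let γ be the maximum margin of the sample in the reproducing kernel Hilbert space of $K$. Set
$$\nu(x)=\frac1n\sum_jK(x,x_j),\qquad r(x)=\frac{\sum_jz_jK(x,x_j)}{\sum_jK(x,x_j)},$$
$$D(x)=\frac1k\sum_{y_j=1}K(x,x_j)-\frac1{n-k}\sum_{y_j=-1}K(x,x_j).$$
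Here $r$ is the Nadaraya–Watson score and $D$ is the difference of the class means. They satisfy
$$r(x)-p=p(1-p)D(x)/\nu(x).\tag{1}$$
We assume $\nu_0:=\min_{\mathcal X_0}\nu>0$, which is automatic for training inputs. Let $\underline r$ and $\bar r$ be the minimum and maximum of $r$ on $\mathcal X_0$.

**Algorithm.** All hidden layers follow $W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t))$. Write $f_t=f_{W(t)}$. The *fitting time* and its optimum below a cap $\bar\eta$ are
$$s(\eta)=\min\Big\{t:\mathcal L_S(W(t))\le\min\Big\{\frac1{123\eta},\frac{\log2}n\Big\}\Big\},\qquad s^*=\min_{0<\eta\le\bar\eta}s(\eta).$$
This threshold implies the stable-phase loss condition (4) of Anonymous (2027). Our lower bounds hold already for the time to reach $\log2/n$.

## 4 MAIN THEORETICAL RESULTS

### 4.1 Assumptions

**Assumption 1 (Width).** For a cap $\bar\eta\ge1$, an integer budget $T\ge1$ and $\zeta,\delta\in(0,1)$,
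$$m\gtrsim L^{13}(\log m)^4\log(|\mathcal X_0|L/\delta)\,(\bar\eta T)^2\zeta^{-6}.$$

Lemma 2 then provides an initialization event $\mathcal E$ of probability at least $1-\delta$, common to all $\eta\le\bar\eta$. Every statement in Section 4.2 holds on $\mathcal E$.

The second assumption is used only in Section 4.3. It concerns a sequence of problems indexed by $n$, with $p$ in a fixed interval $[\alpha,\beta]\subset(0,1)$. The inputs may be random given $k$, and every point of $\mathcal X_0$ carries a label consistent with the sample.

**Assumption 2 (Class-mean separation).** There are scales $w=w_n\to0$ such that $nw$ has a limit in $(0,\infty]$, a constant $\bar\nu>0$, and continuous functions $A_-\le D_-<D_+\le A_+$ of $p$, with the following properties. All errors tend to zero in probability given $k$, uniformly in $k$.

- On $\mathcal X_0$, we have $\nu=\bar\nu+o(1)$ uniformly.
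- On negative points, $D/w$ has minimum $A_-+o(1)$ and maximum $D_-+o(1)$.
- On positive points, $D/w$ has minimum $D_++o(1)$ and maximum $A_++o(1)$.

The model is *homogeneous* if $A_\pm=D_\pm$.

### 4.2 Trajectories, Lower Bounds and Parity

For integers $t\ge1$, define
$$\rho_t=\operatorname{dist}([t\underline r,t\bar r],\mathbb H),\qquad N_t=\min\{N\in\mathbb H:N>(t-1)\bar r\},\qquad \tau=\min\{t:\rho_t=0\}.$$
Equivalently, $2\tau$ is the smallest even denominator of a fraction in $[\underline r,\bar r]$.

**Theorem 1 (Trajectory at large learning rates).** *Let $1\le T_0\le\min\{T,\tau\}$ be an integer, and let $\rho\in(0,1]$ satisfy $\rho_t\ge\rho$ for $1\le t<T_0$. Suppose*
$$\zeta\le\frac{\nu_0\rho}{4T_0},\qquad \eta_0:=\frac2{\nu_0\rho}\log\frac{4T_0}{\nu_0\rho}\le\eta\le\bar\eta.$$

1. ***Formula.*** *For $1\le t\le T_0$ and $x\in\mathcal X_0$,*
$$\big|f_t(x)/\eta-\nu(x)\big(t\,r(x)-N_t\big)\big|\le\nu_0\rho/2.$$
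2. ***Constant predictions.*** *If $1\le t\le T_0$ and $\rho_t\ge\rho$, then $f_t$ has a single strict sign on $\mathcal X_0$. In particular, $\mathcal L_S(W(t))>\log2/n$.*
3. ***Sudden fit.*** *If $T_0=\tau$ and $y_i(\tau r(x_i)-N_\tau)\ge\rho$ for all $i$, then $\mathcal L_S(W(\tau))\le e^{-\eta\nu_0\rho/2}$.*

**Theorem 2 (Lower bounds for every learning rate).**

1. ***Nonresonant proportions.*** *Let $\Delta\ge\max\{\zeta,\max_{\mathcal X_0}|D|\}$ and $\rho>0$, and let $1\le T_0\le T$ be an integer. If $\operatorname{dist}(tp,\mathbb H)\ge2\rho$ for $1\le t\le T_0$ and*
$$T_0\Delta\le\frac{\nu_0\rho}6\min\Big\{1,\frac{\log(2n)}{\log(4T_0/(\nu_0\rho))}\Big\},\tag{2}$$
*then $s^*>T_0$.*
2. ***Odd denominators.*** *If $p$ has odd denominator $q$ and $\zeta\le\varepsilon_L$, then, for any inputs,*
$$s^*>\min\{T,\ 1/(120\,q\,\varepsilon_L)\}.$$

**Corollary 1 (Parity law).** *Fix a sample in which no input carries both labels, and let $q$ be the denominator of $p$. Take $T,\bar\eta\ge L^2$ and $\zeta=L^{-2}$. There are $c,C,L_0>0$, depending only on the sample, such that for $L\ge L_0$,*
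$$s^*=q/2\quad\text{if }q\text{ is even},\qquad\qquad cL\le s^*\le CL\quad\text{if }q\text{ is odd}.$$
*In the even case, every $\eta\in[CL\log L,\bar\eta]$ is optimal.*

**Corollary 2 (A depth barrier for most proportions).** *Let $n\ge L\ge3$, $T\ge\sqrt L$ and $\zeta\le\varepsilon_L$. There is an absolute constant $c_0>0$ with the following property. For each $c\in(0,c_0]$ and all but at most $5cn$ values of $k$, every sample with $k$ positive labels has $s^*>c\sqrt L$.*

### 4.3 The Square-Root Law

The sets $(\mathbb Z\times\mathbb H)g$, for $g\in\mathrm{SL}_2(\mathbb R)$, form the space $\Gamma_0(2)\backslash\mathrm{SL}_2(\mathbb R)$. Draw $\Lambda$ from its invariant probability measure $\mu$, and define
$$X=\min\{u:(u,v)\in\Lambda,\ 0\le v\le u\}\in(0,\infty).$$

**Theorem 3 (Optimal fitting time).** *Suppose Assumption 2 holds, and Assumption 1 holds with $T\ge1/w$, $\zeta=w^2$ and $\delta\to0$. Let $\eta\le\bar\eta$ satisfy $\eta\sqrt w/\log n\to\infty$. With probability tending to one, $\gamma^2\asymp\bar r-\underline r\asymp w$. In parts 1–3, let $k$ be uniform on the integers of $[\alpha n,\beta n]$.*

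1. ***Limit law.*** *The variable $\tau\sqrt{\bar r-\underline r}$ converges in distribution to $X$. With probability tending to one, each $f_t$ with $1\le t<\tau$ has a single sign on $\mathcal X_0$.*
2. ***Fitting.*** *In a homogeneous model, with probability tending to one, $s(\eta)=\tau$ and $f_\tau$ classifies all of $\mathcal X_0$ correctly. Without homogeneity, this probability has a positive lower limit.*
3. ***Optimality.*** *For every $\epsilon>0$ there is $c>0$ such that $\liminf\mathbb P(s^*\ge c/\gamma)\ge1-\epsilon$.*
4. ***Odd denominators.*** *If $p$ is instead a fixed fraction with odd denominator, then $\mathbb P(s^*\ge c/\gamma^2)\to1$ for some $c>0$.*

Thus, in a homogeneous model with random $k$, the product $\gamma s^*$ is bounded away from zero and infinity in probability. Since $\tau$ does not depend on $\eta$, any target loss can be reached at that same step by increasing $\eta$ and the width.

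**Remark 1 (Finite-width margin).** The squared margin is the minimum of $\sum_{ij}\lambda_i\lambda_jy_iy_jK(x_i,x_j)$ over probability vectors $\lambda$. By Lemma 2, it differs from the squared finite-width margin by at most $\zeta$. Theorem 3 therefore holds with either margin.

### 4.4 Proof Technique

Suppose first that $K\equiv1$ and the sigmoid is a step function. The output is then a constant $\eta B_t$, where
$$B_1=p-\tfrac12,\qquad B_{t+1}=B_t+p-\mathbb I\{B_t>0\}.\tag{3}$$
The term $\frac12$ is $\psi(0)$, and it appears because the paired network starts at exactly zero. Hence $B_t\equiv tp-\frac12\pmod 1$.

Under Assumption 2, the nonconstant part of the kernel adds a signal of order $t\gamma^2$. This signal affects predictions only once it exceeds $|B_t|$. There are three cases.

- For $p=1/4$, the orbit is $-\frac14,0$, so the signal is exposed at step two.
- For $p=1/3$, the orbit repeats $-\frac16,\frac16,-\frac12$, so the signal must grow for order $1/\gamma^2$ steps.
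- For typical $p$, the closest approach to zero by time $t$ is of order $1/t$. This meets $t\gamma^2$ at $t\asymp1/\gamma$.

Intermediate learning rates need a separate argument, because their dynamics need not follow (3). We show that a learning rate is either large enough to track the rotation, or too small to separate the class means in the available time.

## 5 EXAMPLES

**Proposition 1.** *Assumption 2 holds in each of the following models, where inputs are drawn independently given their labels.*

**(a) Random labels.** *The depth is fixed, both classes are uniform on $\mathbb S^{d-1}$, and $d/(n\log^2n)\to\infty$. This model is homogeneous with $w=1/n$.*

**(b) Noisy 2-XOR.** *The depth is fixed, $d\to\infty$ and $n/d^5\to\infty$. Inputs are $(\pm e_j\pm e_3\pm\dots\pm e_d)/\sqrt{d-1}$ with uniform signs, where $j=1$ for positives and $j=2$ for negatives. This model is homogeneous with $w=d^{-2}$.*

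**(c) Finite classes.** *The two class distributions are fixed and have disjoint finite supports, $L\to\infty$ and $n/L\to\infty$. Here $w=1/L$, and the model is homogeneous if both distributions are uniform.*

*In (b) and (c), $\mathcal X_0$ is the whole support.*

In (a), Theorem 3 gives
$$s(\eta)/\sqrt n\ \Rightarrow\ X\sqrt{K_L(0)/(1-K_L(0))}.$$
The coefficient is asymptotic to $\sqrt{L/3}$ at large depth. In (b), the network is a constant classifier for order $d$ steps, and its population classification error then drops to zero in one step. Model (c) shows that the order $\sqrt L$ in Corollary 2 is attained.

## 6 CONCLUSION AND FUTURE DIRECTIONS

For a wide paired network, the best constant learning rate can remove the cost of depth entirely, reduce it to its square root, or leave it linear. The class proportion decides which occurs. Our results concern the kernel regime, and we make no empirical claim about narrow networks. Two questions remain open. We do not know whether $\mathcal O(1/\gamma)$ steps suffice with high probability without homogeneity. We also have no matching upper bound for part 4 of Theorem 3.

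## A AUXILIARY RESULTS

**Lemma 1 (The kernel).** *The function $K_L$ is nonnegative and increasing, with $K_L(1)=1$. It is smooth on $(-1,1)$, and $K_L''(0)>0$. It is nondecreasing in $L$, and for $\theta_0\in(0,\pi]$,*
$$K_L(\cos\theta_0)=1-\frac3L+\mathcal O\Big(\frac{\theta_0^{-1}+\log L}{L^2}\Big).$$

*Proof.* Write $\cos\theta_{l+1}=\kappa(\cos\theta_l)$. Then $\kappa(-1)=0$, $\kappa(1)=1$ and $\kappa'(u)=1-\arccos(u)/\pi$. Also $K_L=g\circ\kappa^{\circ(L-1)}$, where $g(u)=u\kappa'(u)$. The first two derivatives of $\kappa$ are positive on $(-1,1)$, and those of $g$ are positive on $[0,1)$. Moreover, $\kappa(u)>u$ for $u<1$. These facts give the qualitative claims.

Taylor expansion gives $\theta_{l+1}=\theta_l-\theta_l^2/(3\pi)+\mathcal O(\theta_l^3)$, so
$$\theta_{l+1}^{-1}-\theta_l^{-1}=1/(3\pi)+\mathcal O(\theta_l).$$
The left side is a positive continuous function of $\theta_l\in(0,\pi]$ with a positive limit at zero. It is therefore bounded below, which gives $\theta_l\lesssim1/l$. Summing yields $\theta_l^{-1}=\theta_0^{-1}+l/(3\pi)+\mathcal O(\log(l+1))$. Substitute this into $1-K_L=\theta_{L-1}/\pi+\mathcal O(\theta_{L-1}^2)$. □

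In particular, on any fixed finite set of inputs,
$$K(x,x')=1-\frac3L+\frac3L\,\mathbb I\{x=x'\}+o(1/L).\tag{4}$$

**Lemma 2 (Kernel recursion).** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\delta$ with the following properties. The initial tangent kernel is within $\zeta/2$ of $K$ on $\mathcal X_0$. For all $\eta\le\bar\eta$, $t<T$ and $x\in\mathcal X_0$,*
$$\Big|\frac{f_{t+1}(x)-f_t(x)}\eta-\frac1n\sum_jK(x,x_j)\big(z_j-\psi(f_t(x_j))\big)\Big|\le\zeta.\tag{5}$$

*Proof.* We use Lemmas 7–9 of Anonymous (2027), which build on Li et al. (2026) and involve no labels. They state the following for $R\ge1$ and $m\gtrsim L^{10}\log(|\mathcal X_0|L/\delta)(\log m)^4R^2$. With probability at least $1-\delta/2$, for all $x\in\mathcal X_0$ and all $W,W'$ within Frobenius distance $R$ of $W(0)$,
$$\|\nabla f_{W(0)}(x)\|_F\le\sqrt2,\qquad\|\nabla f_W(x)-\nabla f_{W(0)}(x)\|_F\le E,$$
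$$|f_{W'}(x)-f_W(x)-\langle\nabla f_W(x),W'-W\rangle|\le E\|W'-W\|_F,$$
where $E=C(L^{13}(\log m)^4R^2/m)^{1/6}$.

Take $R=2\bar\eta T$, so that Assumption 1 gives $E\le\zeta/12$. The update is
$$W(t+1)-W(t)=\frac\eta n\sum_j\big(z_j-\psi(f_t(x_j))\big)\nabla f_{W(t)}(x_j).$$
By induction, each update has norm at most $2\eta$, and the iterates up to time $T$ stay in the ball. Linearization contributes at most $2E$ to (5). The change in the tangent kernel contributes at most $4E$.

It remains to compare the initial tangent kernel with $K$. By the pairing, only the last hidden layer has a nonzero gradient at initialization. The initial kernel is therefore $\langle h^{L-1}(x),h^{L-1}(x')\rangle$ times twice the fraction of last-layer units active on both inputs.

Put $\xi=C\sqrt{\log(|\mathcal X_0|L/\delta)/m}$. Apply Bernstein's inequality to each layer $l<L$, conditionally on the earlier layers. Outside an event of probability $\delta/4$, each such layer multiplies squared feature norms by $1+\mathcal O(\xi)$ and maps each correlation $u$ to $\kappa(u)+\mathcal O(\xi)$. Since $\kappa$ is 1-Lipschitz, the accumulated errors are $\mathcal O(L\xi)$.

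Now apply Hoeffding's inequality to the $m/2$ independent pairs in the last layer, with failure probability $\delta/4$. Since $\arccos$ is $\frac12$-Hölder, the total kernel error is $\mathcal O(\sqrt{L\xi})\le\zeta/2$. □

## B MAIN LEMMAS

### B.1 Dynamics

**Lemma 3 (Thresholds).** *For $1\le t<\tau$, either $N_t>t\bar r$ and $N_{t+1}=N_t$, or $N_t<t\underline r$ and $N_{t+1}=N_t+1$. If $\tau<\infty$, then $N_\tau$ is the only point of $\mathbb H$ in $[\tau\underline r,\tau\bar r]$.*

*Proof.* Since $0\le\bar r\le1$, we have $N_t+1>t\bar r$. The dichotomy follows because $N_t\notin[t\underline r,t\bar r]$ for $t<\tau$.

Next, $N_\tau-1\le(\tau-1)\bar r$, and $[(\tau-1)\underline r,(\tau-1)\bar r]$ avoids $\mathbb H$. Hence $N_\tau-1<\tau\underline r$. Together with $N_\tau+1>\tau\bar r$, this proves the last claim. □

**Lemma 4 (Small learning rates).** *Let $\Delta\ge\max\{\zeta,\max_{\mathcal X_0}|D|\}$. On $\mathcal E$, if $T_0\le T$, $\eta\le\bar\eta$ and $3\eta\Delta T_0<\log(2n)$, then $s(\eta)>T_0$.*

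*Proof.* Let $M_t^\pm$ be the mean of $y_if_t(x_i)$ over the class $\pm$, and put $G_t=M_t^++M_t^-$. Average (5) over each class, subtract, and use the symmetry of $K$. This gives
$$G_{t+1}-G_t\le\frac\eta n\sum_j|D(x_j)|+2\eta\zeta\le3\eta\Delta.$$
Thus $G_t<\log(2n)$ for $t\le T_0$.

If $\mathcal L_S(W(t))\le\log2/n$, then all margins are nonnegative. Since $\log(1+u)\ge u\log2$ on $[0,1]$, we get $\sum_ie^{-y_if_t(x_i)}\le1$. Jensen's inequality and the arithmetic–geometric mean inequality give
$$1\ge ke^{-M_t^+}+(n-k)e^{-M_t^-}\ge2\sqrt{k(n-k)e^{-G_t}}.$$
Hence $G_t\ge\log(4(n-1))\ge\log(2n)$, a contradiction. □

The next lemma shows that an odd cycle corrects its own errors. Its condition on $\eta$ does not grow with the time horizon.

**Lemma 5 (Locking to an odd cycle).** *Let $p$ have odd denominator $q$. Suppose $\zeta\le\varepsilon_L$ and $40q\log q\le\eta\le\bar\eta$. On $\mathcal E$, each $f_t$ with $1\le t\le\min\{T,1/(40q\varepsilon_L)\}$ has a single strict sign on $\mathcal X_0$.*

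*Proof.* Put $\omega=1/(20q)$, so that $\eta\omega\ge2\log q$. Note that $q\ge3$.

The orbit $B_t$ in (3) stays in $(p-1,p)$ and consists of odd multiples of $1/(2q)=10\omega$. Any $q$ consecutive terms cover all such multiples modulo one. They therefore include both $10\omega$ and $-10\omega$.

Let $\bar\psi_t=\frac1n\sum_j\psi(f_t(x_j))$ and $e_t=\sum_{0\le j<t}(p-\bar\psi_j)-B_t$. Then
$$e_1=0,\qquad e_{t+1}-e_t=\mathbb I\{B_t>0\}-\bar\psi_t.$$
This increment has the sign of $B_t$. By (5) and $|K-1|\le\varepsilon_L$, throughout the stated time range,
$$|f_t(x)/\eta-B_t-e_t|\le2\varepsilon_Lt\le\omega.\tag{6}$$
If $|e_t|\le5\omega$, then $f_t$ has the sign of $B_t$ and $|f_t|\ge4\eta\omega$. In that case,
$$|e_{t+1}-e_t|\le e^{-4\eta\omega}\le q^{-8}\le\omega/q.\tag{7}$$

Divide time into blocks of $q$ steps, starting at $t=1$. We show by induction that $|e_t|\le4\omega$ at the start of each block. Given this bound, (7) shows that $e_t$ moves by at most $\omega$ during the block. If the starting value has magnitude at most $3\omega$, the induction step is complete.

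Suppose the starting value lies in $(3\omega,4\omega]$, so that $e_t\ge2\omega$ throughout the block. By (6), every positive increment is at most $e^{-11\eta\omega}$. At the step with $B_t=-10\omega$, we have $f_t\ge-9\eta\omega$, so that increment is at most $-\frac12e^{-9\eta\omega}$. The net change over the block is at most
$$qe^{-11\eta\omega}-\tfrac12e^{-9\eta\omega}<0,$$
because $e^{2\eta\omega}\ge q^4>2q$. The next block therefore starts in $[2\omega,4\omega]$. A starting value in $[-4\omega,-3\omega)$ is handled symmetrically, using the step with $B_t=10\omega$.

Thus $|e_t|\le5\omega$ throughout, and the claim follows. □

### B.2 Equidistribution

Let $U(b)=\begin{pmatrix}1&b\\0&1\end{pmatrix}$, and define
$$\Lambda(p,w)=(\mathbb Z\times\mathbb H)\,U(p)\operatorname{diag}(w^{1/2},w^{-1/2})=\Big\{\Big(t\sqrt w,\frac{tp-N}{\sqrt w}\Big):t\in\mathbb Z,\ N\in\mathbb H\Big\}.$$
We use two classical facts.

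- **Horocycle equidistribution.** If $p$ is uniform on a fixed real interval, then $\Lambda(p,w)\Rightarrow\mu$ as $w\to0$ (Marklof & Strömbergsson, 2010, Section 5).
- **Ergodicity.** For $b\ne0$, right multiplication by $U(b)$ is ergodic for $\mu$ (Moore, 1966).

**Lemma 6 (cf. Proposition 9 in Marklof (2024)).** *Let $p=k/n$, with $k$ uniform on the integers of $[\alpha n,\beta n]$. Suppose $w\to0$ and $b_n:=1/(nw)\to b<\infty$. Then $(p,\Lambda(p,w))$ converges in distribution to an independent pair, with the uniform law on $[\alpha,\beta]$ and the law $\mu$.*

*Proof.* It suffices to prove $\Lambda(p,w)\Rightarrow\mu$, because the same argument applies to every subinterval. Let $V$ be independent and uniform on $[0,1]$. Then
$$\Lambda(p,w)U(Vb_n)=\Lambda(p+V/n,w)\Rightarrow\mu.$$
The matrices $U(Vb_n)$ stay in a compact set. Hence the laws of $\Lambda(p,w)$ are tight, and every subsequential limit $\mu'$ satisfies $\int_0^1\mu'U(vb)\,dv=\mu$. This settles the case $b=0$.

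If $b>0$, shifting $k$ by one shows that $\mu'$ is $U(b)$-invariant. For $\epsilon\in(0,1)$, the probability measure $\epsilon^{-1}\int_0^\epsilon\mu'U(vb)\,dv$ is then $U(b)$-invariant and at most $\mu/\epsilon$. By ergodicity it equals $\mu$. Letting $\epsilon\to0$ gives $\mu'=\mu$. □

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

Put $F_t(x)=\nu(x)(tr(x)-N_t)$. We prove by induction that
$$\max_{\mathcal X_0}|f_t/\eta-F_t|\le\frac{t\,\nu_0\rho}{2T_0}.\tag{8}$$
For $t=1$, this follows from (5), since $f_0=0$ and $N_1=\psi(0)=\frac12$.

Suppose (8) holds at some $t<T_0$, and put $\chi=N_{t+1}-N_t$. By Lemma 3, either $\chi=1$ and $F_t\ge\nu_0\rho$ on $\mathcal X_0$, or $\chi=0$ and $F_t\le-\nu_0\rho$ on $\mathcal X_0$. In both cases,
$$|\psi(f_t(x_j))-\chi|\le e^{-\eta\nu_0\rho/2}\le\frac{\nu_0\rho}{4T_0}.$$
Also $F_{t+1}(x)-F_t(x)=\frac1n\sum_jK(x,x_j)(z_j-\chi)$. Comparing with (5), the error grows by at most $\nu_0\rho/(4T_0)+\zeta\le\nu_0\rho/(2T_0)$. This proves (8) and part 1.

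If $\rho_t\ge\rho$, then $F_t$ has a single sign and magnitude at least $\nu_0\rho$, which gives part 2. Under the hypothesis of part 3, every margin of $f_\tau$ is at least $\eta\nu_0\rho/2$, which gives the loss bound. □

### C.2 Proof of Theorem 2

For part 1, (1) gives $|r-p|\le\Delta/(4\nu_0)$. By (2), we then have $\rho_t\ge\rho$ for all $t\le T_0$, and $\zeta\le\nu_0\rho/(4T_0)$. If $\eta\ge\eta_0$, Theorem 1 gives $s(\eta)>T_0$. If $\eta<\eta_0$, then (2) gives $3\eta\Delta T_0<\log(2n)$, and Lemma 4 applies.

For part 2, let $T_0=\lfloor\min\{T,1/(120q\varepsilon_L)\}\rfloor$. Lemma 5 covers $\eta\ge40q\log q$. For smaller $\eta$, we have $3\eta\varepsilon_LT_0<\log q<\log(2n)$. Since $|D|\le\varepsilon_L$, Lemma 4 applies with $\Delta=\varepsilon_L$. □

### C.3 Proof of Corollary 1

Constants in this proof depend on the sample. Let $n_i\ge1$ be the multiplicity of $x_i$. By (4) and $\sum_j(z_j-p)=0$,
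$$\nu(x_i)\to1,\qquad r(x_i)-p=\frac{3n_i(z_i-p)}{nL}+o(1/L).$$
Hence $c/L\le y_i(r(x_i)-p)\le C/L$ for large $L$.

*Even $q$.* The number $pq/2$ lies in $\mathbb H$, while $\operatorname{dist}(tp,\mathbb H)\ge1/q$ for $1\le t<q/2$. For large $L$, it follows that $\tau=q/2$, and Lemma 3 gives $N_\tau=pq/2$.

Apply Theorem 1 with $T_0=\tau$ and $\rho=c/L$. For $\eta\ge CL\log L$, the loss at time $q/2$ is at most $e^{-c'\eta/L}$. This is below the fitting threshold once $C$ is large.

If $q=2$, no smaller fitting time is possible. Otherwise, apply part 1 of Theorem 2 with $T_0=q/2-1$, $\rho=1/(2q)$ and $\Delta=\varepsilon_L\to0$. This gives $s^*\ge q/2$.

*Odd $q$.* The lower bound is part 2 of Theorem 2. For the upper bound, take $\eta=1$ and put $\ell_0=\min\{1/123,\log2/n\}$.

By (4), the Gram matrix $\mathbf K$ of the distinct inputs satisfies $\mathbf K\succeq I/L$ for large $L$. The norm $\|g\|_K^2=g^\top\mathbf K^{-1}g$ on prediction vectors therefore satisfies
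$$\|g\|_\infty\le\|g\|_K\le\sqrt{nL}\,\|g\|_\infty.$$
In this norm the empirical loss is convex and $\frac14$-smooth, and (5) with zero error is GD. Let $g_t$ denote these exact iterates, started from zero.

For any comparator $g$, the standard bound for smooth convex GD is $\mathcal L_S(g_t)\le\mathcal L_S(g)+\|g\|_K^2/(2t)$. Taking $g(x_i)=y_i\log(4/\ell_0)$ gives $\mathcal L_S(g_t)\le\ell_0/2$ at some $t\le CL$.

The GD map is nonexpansive, so $\|f_t-g_t\|_\infty\le t\sqrt{nL}\,\zeta=\mathcal O(L^{-1/2})$. The loss is 1-Lipschitz in $\|\cdot\|_\infty$, and hence $s(1)\le CL$. □

### C.4 Proof of Corollary 2

Set $\rho=L^{-1/2}$ and $T_0=\lfloor c\sqrt L\rfloor$. We may assume $T_0\ge1$.

As $k$ ranges over the residues modulo $n$, the value $tk/n$ modulo one takes each multiple of $\gcd(t,n)/n$ exactly $\gcd(t,n)$ times. Thus at most $4\rho n+t$ values of $k$ have $\operatorname{dist}(tp,\mathbb H)<2\rho$. Summing over $t\le T_0$ excludes at most $4cn+c^2L\le5cn$ values.

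For the remaining $k$, use $\Delta=\varepsilon_L\lesssim1/L$ and $\nu_0\ge K_3(-1)>0$. For small $c_0$, we have $4T_0/(\nu_0\rho)\le2n$ and $T_0\Delta\le\nu_0\rho/6$. So (2) holds, and Theorem 2 applies. □

### C.5 Proof of Theorem 3

*Scales.* Put $\lambda=p(1-p)/\bar\nu$. By (1) and Assumption 2,
$$\bar r-\underline r=w\lambda(A_+-A_-)+o(w).$$
In the Hilbert space of $K$, the squared norm $\|D\|^2$ is the difference of the two class averages of $D$. It is therefore $\mathcal O(w)$. A unit separator $F$ with margin γ satisfies $2\gamma\le\langle F,D\rangle\le\|D\|$, so $\gamma^2\lesssim w$.

Conversely, the function $D-w\frac{D_++D_-}{2\bar\nu}\,\nu$ has norm $\mathcal O(\sqrt w)$, and its margins are at least $w(D_+-D_-)/2-o(w)$. Hence $\gamma^2\gtrsim w$.

*Part 1.* By Lemma 6 and Skorokhod's representation theorem, we may assume the following almost surely: $p$ converges, $\Lambda(p,w)\to\Lambda$, the errors in Assumption 2 vanish, and $\mathcal E$ holds for all large $n$. Evaluate $\lambda$, $A_\pm$ and $D_\pm$ at the limiting proportion, which is independent of $\Lambda$.

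For the point $(u,v)\in\Lambda(p,w)$ indexed by $(t,N)$, (1) gives, uniformly on $\mathcal X_0$,
$$t\,r(x)-N=\sqrt w\,\big[v+u\big(\lambda D(x)/w+o(1)\big)\big].\tag{9}$$
Define the cones
$$\mathcal C=\{u\ge0,\ -\lambda A_+u\le v\le-\lambda A_-u\},\qquad\mathcal C'=\{u>0,\ -\lambda D_+u<v<-\lambda D_-u\}.$$

The set $\Lambda$ meets $\mathcal C$, because $\mathcal C$ contains arbitrarily large discs. Almost surely, $\Lambda$ avoids $\partial\mathcal C$ and the axis $u=0$, and its points have distinct first coordinates. Indeed, each failure places a fixed nonzero vector, multiplied by $g$, on a fixed line. This is a countable union of Haar null events.

Let $(u_*,v_*)$ be the point of $\Lambda\cap\mathcal C$ with the least first coordinate. It lies in the interior of $\mathcal C$. By discreteness, for some $b>0$ it is the only point of $\Lambda$ in the compact set
$$\{0\le u\le u_*+b,\ \ -\lambda A_+u-2b\le v\le-\lambda A_-u+2b\}.$$
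For large $n$, this set also contains exactly one point of $\Lambda(p,w)$, and that point tends to $(u_*,v_*)$. By (9),
$$\tau\sqrt w\to u_*,\qquad\rho_t\ge b\sqrt w\quad\text{for }1\le t<\tau.$$

Theorem 1 now applies for large $n$, with $T_0=\tau$ and $\rho=b\sqrt w$. Its hypotheses hold because $\tau=o(T)$, $\zeta=o(w)$ and $\eta_0=\mathcal O(w^{-1/2}\log n)$. This proves the claim about constant signs.

Finally, put $J=\lambda(A_+-A_-)$. The linear map
$$(u,v)\mapsto\big(\sqrt J\,u,\ (v+\lambda A_+u)/\sqrt J\big)$$
has determinant one and sends $\mathcal C$ to $\{0\le v\le u\}$. By invariance of $\mu$, the variable $\sqrt J\,u_*$ has the law of $X$. Since $\tau\sqrt{\bar r-\underline r}\to\sqrt J\,u_*$, part 1 follows.

*Part 2.* Suppose $(u_*,v_*)\in\mathcal C'$. After decreasing $b$, (9) and Lemma 3 give $y(x)(\tau r(x)-N_\tau)\ge b\sqrt w$ on $\mathcal X_0$ for large $n$. By Theorem 1, $f_\tau$ classifies $\mathcal X_0$ correctly and
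$$\mathcal L_S(W(\tau))\le\exp(-\eta\nu_0b\sqrt w/2).$$
Since $\eta\sqrt w/\log n\to\infty$ and $1/w=\mathcal O(n)$, the exponent dominates both $\log n$ and $\log\eta$. Hence $s(\eta)=\tau$.

In a homogeneous model, $\mathcal C'$ is the interior of $\mathcal C$, so the supposition holds almost surely. In general, it holds whenever $\Lambda=(\mathbb Z\times\mathbb H)g$ and $\xi=(0,\frac12)g$ is a sufficiently short vector in $\mathcal C'$. Indeed, every point of $\Lambda$ is then an odd multiple of $\xi$ or has norm at least $1/(2\|\xi\|)$. These $g$ form a nonempty open set, so the event has positive probability.

*Part 3.* Meeting a fixed compact set is a closed condition on $\Lambda$. By Lemma 6,
$$\limsup_n\mathbb P\big(\Lambda(p,w)\text{ meets }[0,c]\times[-2,2]\big)\le\mathbb P\big(\Lambda\text{ meets }[0,c]\times[-2,2]\big).$$
The right side tends to zero as $c\to0$, because $\Lambda$ avoids the axis $u=0$ almost surely.

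When $\Lambda(p,w)$ misses this rectangle, $\operatorname{dist}(tp,\mathbb H)\ge2\sqrt w$ for $1\le t\le T_0:=\lfloor c/\sqrt w\rfloor$. Take $\rho=\sqrt w$ and $\Delta=Cw$. Since $1/w=\mathcal O(n)$, condition (2) holds for small $c$ with probability tending to one. Theorem 2 and $\gamma^2\asymp w$ give the claim.

*Part 4.* If the denominator $q$ is odd, then $\operatorname{dist}(tp,\mathbb H)\ge1/(2q)$ for all $t$. Apply part 1 of Theorem 2 with $\rho=1/(4q)$, $\Delta=Cw$ and $T_0=\lfloor c/w\rfloor$, for small $c$. □

### C.6 Proof of Proposition 1

**(a)** Clip each inner product $\langle x_i,x_j\rangle$, for $i\ne j$, at $\pm\sqrt{8\log n/d}$. By the spherical tail bound $2e^{-du^2/2}$, clipping changes nothing with probability tending to one.

Given $x_i$, the clipped kernel values are independent and have range $\mathcal O(\sqrt{\log n/d})$. Their common mean $K^\circ$ does not depend on $x_i$ and tends to $K_L(0)$. Thus $\bar\nu=K_L(0)$. Hoeffding's inequality and a union bound give
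$$D(x_i)=(1-K^\circ)\Big(\frac{z_i}k-\frac{1-z_i}{n-k}\Big)+\mathcal O\Big(\frac{\log n}{\sqrt{nd}}\Big).$$
The error is $o(1/n)$. Therefore
$$A_+=D_+=\frac{1-K_L(0)}p,\qquad A_-=D_-=-\frac{1-K_L(0)}{1-p}.$$

**(b)** Let $h=1/(d-1)$, and let $Z$ be $h$ times a sum of $d-2$ independent signs. For every $x$ in the support,
$$y(x)\,\mathbb ED(x)=\mathbb E\Big[\tfrac12K_L(Z+h)+\tfrac12K_L(Z-h)-K_L(Z)\Big]=\frac{K_L''(0)+o(1)}{2d^2}.$$
The last step uses Taylor's theorem, the convergence $Z\to0$ in probability, and the bound $\mathbb P(|Z|>\frac12)\le2e^{-cd}$. Similarly, $\mathbb E\nu(x)\to K_L(0)$.

By Hoeffding's inequality and a union bound over the $2^d$ support points, all sampling errors are $\mathcal O(\sqrt{d/n})=o(d^{-2})$. Hence $A_\pm=D_\pm=\pm K_L''(0)/2$, and $D_-<D_+$ by Lemma 1.

**(c)** Let $\pi_\pm$ be the class distributions. By (4) and the law of large numbers, $\nu\to1$ and $L\,D(x)\to3(\pi_+(x)-\pi_-(x))$ on the finite support. This limit has the sign of $y(x)$. It is constant on each class when both distributions are uniform. □
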